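# A short proof of the local minimax bound for treatment effects in locally private binary trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a randomized trial with independent and identically distributed subjects, binary outcomes, a known assignment probability in (0,1), and arm means in (0,1). Every subject makes one locally private release at a fixed positive privacy level. Releases may adapt to earlier ones and take values in any measurable space. A recent manuscript shows that the regular local asymptotic minimax squared-error constant for the treatment effect is the reciprocal of a finite staircase saddle value. This note gives a short, self-contained proof of that theorem at full strength. The lower bound follows from two Cauchy–Schwarz inequalities and the mean value theorem, with no transcript densities, prior, or limit experiment. Attainment rests on a multiplicative comparison of the information objective at two parameter values. For fixed assignment probability and privacy level, the same comparison shows that the private-pilot Wald interval is asymptotically valid uniformly over all interior arm means.

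## 1 Introduction

This note reproves the main result of a recent manuscript on locally private randomized trials [Source, Theorem 2]. Subjects are independent and identically distributed, outcomes are binary, the assignment probability is known and interior, the arm means are interior, and the privacy budget is fixed and positive. The result identifies a constant $V^*$, defined by a max–min problem over fourteen staircase patterns. No sequential private procedure has local asymptotic minimax risk below $V^*$. A two-stage procedure, built from any selection of saddle points of that problem, is regular and attains it. Theorem 1 below contains all of these assertions.

The lower bound becomes short when one decomposes the estimator instead of the likelihood. Each increment of the estimator's Doob martingale is a real random variable that is private for one subject's record. A real random variable can be rounded to finitely many values, and rounding preserves privacy. The only information inequality needed is therefore Cauchy–Schwarz for a finite sum, whatever the release spaces are. Adding the increments gives a Cramér–Rao inequality with the exact constant. The mean value theorem then finds a parameter at which the bias is nearly flat.

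Attainment becomes short because every denominator in the staircase objective is an affine function bounded below by one. Moving the parameter from $\theta$ to $\vartheta$ thus changes the objective by a factor of at most $1+(e^\varepsilon-1)\|\theta-\vartheta\|$. The loss from tuning the channel at a pilot estimate is consequently at most a constant times the pilot error, however irregularly the saddle points are selected.

Two corollaries follow under the same model assumptions. Corollary 1 recovers the stationary oracle of [Source, Theorem 1]. Corollary 2 makes the Wald coverage of [Source, Theorem 3] uniform in the arm means, for any pilot whose size diverges and is a vanishing fraction of the sample. Uniform coverage near changes of optimal support was left open in [Source, Section 8.1].

Sections 2 and 3 cover earlier work and the model. Sections 4 and 5 state the results, and Section 6 discusses their scope. Section 7 states four lemmas, and Appendix A contains the proofs.

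## 2 Related work

The closest work is [Source], which contains the only earlier proof of the theorem known to me. The theorem, the saddle formulation, the estimator, and its exact centering identity are all due to that manuscript. Its lower bound factors a general channel through a staircase channel, accumulates Fisher information along the transcript, and applies the van Trees inequality. Its attainment argument combines compactness, pilot concentration, and a triangular-array limit theorem. None of its results is assumed here.

There are two general approaches to sequential private lower bounds. Steinberger [2024, Sections 3 and 4] proves local asymptotic mixed normality along subsequences and constructs an efficient two-stage procedure for scalar parameters. Barnes et al. [2020, Section II] combine the Fisher-information chain rule with the van Trees inequality. Lemma 3 is a dual form of that chain-rule bound, stated for estimators instead of scores.

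Conditioning an estimator to obtain a private release for one subject also has precedents. Asi et al. [2022] reduce unbiased private mean estimation to single-user mechanisms. The adaptation of their argument by Park et al. [2027, Lemma A.1] treats a conditional expectation of the estimator as a private mechanism and uses the Doob martingale of the error. Lemma 3 uses a similar device without assuming unbiasedness.

Staircase mechanisms were introduced by Kairouz et al. [2016, Theorems 2 and 4], and Nam et al. [2026, Section III-B] give a recent account of the cone they generate. Ye and Barg [2018, Section IV-A] reduce private distribution estimation to finite output alphabets by approximation. Lemma 2 combines these two ideas.

Deriving minimax bounds from the biased Cramér–Rao inequality goes back to Hodges and Lehmann [1951]. The local version is known as the Chernoff–Rubin–Stein bound [Chernoff, 1956], and a closed form like (5) below appears in Polyanskiy and Wu [2025]. The contribution of this note is to arrange these classical ingredients, together with the comparison in Lemma 1, into a short proof with uniform error bounds.

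## 3 Trial model and private releases

The norm $\|\cdot\|$ is Euclidean, and $\Rightarrow$ denotes weak convergence. The letter $C$ stands for finite positive constants that depend only on the assignment probability and the privacy budget.

### 3.1 Data generation

Subject $i$ holds an assignment–outcome record $X_i$. The values $(0,0),(0,1),(1,0),(1,1)$ are labeled $0,1,2,3$.

**Assumption 1 (Interior binary trial).** The assignment probability $p\in(0,1)$ is fixed and known, and $q=1-p$. The arm means $\theta=(\mu_0,\mu_1)^\top$ lie in $\Theta=(0,1)^2$. The records are independent with common probability vector
$$\pi_\theta=\bigl(q(1-\mu_0),\ q\mu_0,\ p(1-\mu_1),\ p\mu_1\bigr)^\top .$$

The target is $\tau(\theta)=\mu_1-\mu_0=c^\top\theta$, where $c=(-1,1)^\top$.

### 3.2 Private releases

**Assumption 2 (Fixed privacy).** The budget $\varepsilon\in(0,\infty)$ does not depend on $n$. Write $d=e^\varepsilon-1$.

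**Definition 1 (Sequential private procedures).** Let $Z^i=(Z_1,\dots,Z_i)$, with $Z^0$ empty. An $n$-stage protocol draws each $Z_i$, with fresh randomness, from a Markov kernel $Q_i(\cdot\mid X_i,Z^{i-1})$ into an arbitrary measurable space. The kernels satisfy
$$Q_i(A\mid j,z^{i-1})\le e^\varepsilon Q_i(A\mid k,z^{i-1})\tag{1}$$
for all events $A$, records $j,k$, and histories $z^{i-1}$. A *procedure sequence* $\mathcal P$ specifies, for each $n$, such a protocol and a real measurable function $\hat\tau_n$ of $Z^n$.

## 4 Exact efficiency bound

### 4.1 Staircase channels and saddle points

Let $\mathcal S$ be the family of the fourteen nonempty proper subsets of $\{0,1,2,3\}$. For $S\in\mathcal S$, put
$$b_S=\mathbf 1+d\,\mathbf 1_S,\qquad h_S(\theta)=\pi_\theta^\top b_S,\qquad g_S=\nabla h_S=d\begin{pmatrix}q\{\mathbf 1_S(1)-\mathbf 1_S(0)\}\\ p\{\mathbf 1_S(3)-\mathbf 1_S(2)\}\end{pmatrix}.$$
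Each $h_S$ is affine, with $h_S\ge1$ on $\Theta$ and $\|g_S\|\le d$. Complementary patterns satisfy
$$b_S+b_{S^c}=(d+2)\mathbf 1.\tag{2}$$
The feasible weights form the compact polytope
$$\mathcal A=\Bigl\{\alpha\in[0,\infty)^{\mathcal S}:\sum_S\alpha_Sb_S=\mathbf 1\Bigr\},$$
which is nonempty by (2). Each $\alpha\in\mathcal A$ defines an $\varepsilon$-private channel $Q_\alpha(S\mid j)=\alpha_Sb_S(j)$. Under $\theta$, its output is $S$ with probability $\alpha_Sh_S(\theta)$.

**Definition 2 (Profiled information and variance).** Let $v(t)=(t,t+1)^\top$, so that $c^\top v(t)=1$. Define
$$I_\theta(\alpha)=\sum_S\alpha_S\frac{g_Sg_S^\top}{h_S(\theta)},\qquad F_\theta(\alpha,t)=v(t)^\top I_\theta(\alpha)v(t),$$
$$J^*(\theta)=\max_{\alpha\in\mathcal A}\min_{t\in\mathbb R}F_\theta(\alpha,t),\qquad V^*(\theta)=1/J^*(\theta).$$
Lemma 1 shows that $J^*>0$.

**Definition 3 (Strong-saddle selector).** A selector assigns to each $\theta\in\Theta$ a pair $(\alpha_\theta,t_\theta)\in\mathcal A\times\mathbb R$ such that
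$$F_\theta(\alpha,t_\theta)\le F_\theta(\alpha_\theta,t_\theta)=J^*(\theta)\le F_\theta(\alpha_\theta,t)\qquad(\alpha\in\mathcal A,\ t\in\mathbb R).\tag{3}$$
Write $v_\theta=v(t_\theta)$.

These are the selector conditions of [Source, Algorithm 1] with measurability omitted. A selector is a hypothesis of the theorem, but one always exists. Let $K$ be a compact interval containing the zeros of all the nonconstant affine functions $t\mapsto g_S^\top v(t)$. Projecting $t$ onto $K$ increases no term of $F_\theta(\alpha,t)$, so a saddle point on $\mathcal A\times K$ satisfies (3). Such a point is supplied by the minimax theorem: a continuous concave–convex function on a product of nonempty compact convex Euclidean sets has a saddle point [Sion, 1958].

### 4.2 Local risk and regular procedures

**Definition 4 (Local risk and regularity).** Fix $\theta_0\in\Theta$ and set
$$\theta_{n,h}=\theta_0+\frac h{\sqrt n},\qquad \mathcal H_{n,H}=\{h:\|h\|\le H,\ \theta_{n,h}\in\Theta\},\qquad U_{n,h}=\sqrt n\{\hat\tau_n-\tau(\theta_{n,h})\}.$$
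The local risks, with values in $[0,\infty]$, are
$$R_{n,H}(\mathcal P)=\sup_{h\in\mathcal H_{n,H}}E_{\theta_{n,h}}U_{n,h}^2,\qquad R(\mathcal P)=\sup_{H>0}\liminf_{n\to\infty}R_{n,H}(\mathcal P).$$
The sequence $\mathcal P$ is *regular at $\theta_0$* when both of the following hold.

- **(Common limit.)** There is one law $L$ with finite second moment such that $U_{n,h}\Rightarrow L$ under $\theta_{n,h}$ for every fixed $h\in\mathbb R^2$.
- **(Uniform integrability.)** For every $H>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{h\in\mathcal H_{n,H}}E_{\theta_{n,h}}\bigl[U_{n,h}^2\mathbf 1\{|U_{n,h}|>M\}\bigr]=0.\tag{4}$$

### 4.3 Private pilot and sequential efficiency

**Assumption 3 (Pilot schedule).** The integers $m_n$ satisfy $m_n\to\infty$, $m_n/n\to0$, and $1\le m_n<n$ for $n\ge2$.

The schedule $m_n=\lfloor\sqrt n\rfloor$ satisfies this assumption. The following procedure is that of [Source, Algorithm 1].

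**Algorithm 1 (Private pilot procedure $\mathcal P^*$).** Fix a selector. For $n\ge2$, write $m=m_n$ and $N=n-m$.

1. Each of the first $m$ subjects releases category $k\in\{0,1,2,3\}$ with probability $(1+d\,\mathbf 1\{k=X_i\})/(d+4)$.
2. From the relative frequencies $\hat u_k$, compute $\hat\pi_k=\{(d+4)\hat u_k-1\}/d$. Let $\tilde\theta$ be the projection of $(\hat\pi_1/q,\hat\pi_3/p)^\top$ onto $[\frac1{m+2},1-\frac1{m+2}]^2$.
3. Each remaining subject releases $Z_i\sim Q_{\alpha_{\tilde\theta}}(\cdot\mid X_i)$.
4. Report
$$\hat\tau^*=c^\top\tilde\theta+\frac1N\sum_{i>m}\phi_{\tilde\theta}(Z_i),\qquad\text{where}\quad\phi_\vartheta(S)=\frac{g_S^\top v_\vartheta}{J^*(\vartheta)h_S(\vartheta)}.$$

For $n=1$, use the release in step 1 and any estimator. This choice affects no asymptotic statement.

**Theorem 1 (Sequential local minimax efficiency).** Fix $\theta_0\in\Theta$. Suppose:

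- **(Model.)** Assumptions 1 and 2 hold.
- **(Selection.)** Any strong-saddle selector is fixed.
- **(Pilot.)** The schedule satisfies Assumption 3, for example $m_n=\lfloor\sqrt n\rfloor$.

Then the following conclusions hold.

(a) Every procedure sequence $\mathcal P$, regular or not, satisfies $R(\mathcal P)\ge V^*(\theta_0)$. More precisely, whenever the closed ball of radius $H/\sqrt n$ about $\theta_0$ lies in $\Theta$,
$$R_{n,H}(\mathcal P)\ge\left(\sqrt{\Bigl(1+\frac{dH}{\sqrt n}\Bigr)J^*(\theta_0)}+\frac{\|v_{\theta_0}\|}{H}\right)^{-2}.\tag{5}$$

(b) The sequence $\mathcal P^*$ is sequentially $\varepsilon$-private and regular at $\theta_0$, with limit law $\mathcal N(0,V^*(\theta_0))$. For every $H>0$, $R_{n,H}(\mathcal P^*)\to V^*(\theta_0)$.

(c) Consequently,
$$\inf_{\mathcal P\text{ regular at }\theta_0}R(\mathcal P)=R(\mathcal P^*)=V^*(\theta_0).$$

### 4.4 Stationary channels

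For a single channel $Q$, let $f_\theta$ be the output density with respect to $\nu=\sum_jQ(\cdot\mid j)$, and put
$$I_\theta(Q)=\int_{\{f_\theta>0\}}\frac{\nabla f_\theta\nabla f_\theta^\top}{f_\theta}\,d\nu .$$
Its *contrast variance* is $c^\top I_\theta(Q)^+c$ if $c$ lies in the range of $I_\theta(Q)$, and $+\infty$ otherwise.

**Corollary 1 (Stationary oracle).** Let Assumptions 1 and 2 hold. The smallest contrast variance among $\varepsilon$-private channels on arbitrary measurable spaces is $V^*(\theta)$, and $Q_{\alpha_\theta}$ attains it. Moreover,
$$J^*(\theta)=\min_{t\in\mathbb R}\max_{\alpha\in\mathcal A}F_\theta(\alpha,t),$$
and the maximum may be restricted to the vertices of $\mathcal A$.

## 5 Private-pilot estimation and uniform Wald inference

Let $\hat V$ be the empirical variance, with divisor $N$, of the corrections $\phi_{\tilde\theta}(Z_i)$ for $i>m$. Let $z_{1-\gamma/2}$ denote the standard normal quantile.

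**Corollary 2 (Uniform attainment and coverage).** Let Assumptions 1–3 hold, and fix any selector and any $\gamma\in(0,1)$. For $n\ge2$, the estimator $\hat\tau^*$ is unbiased conditionally on the pilot releases, and
$$\sup_{\theta\in\Theta}\bigl|nE_\theta\{\hat\tau^*-\tau(\theta)\}^2-V^*(\theta)\bigr|\le C\Bigl(\frac1{\sqrt m}+\frac mN\Bigr),$$
$$\sup_{\theta\in\Theta}E_\theta|\hat V-V^*(\theta)|\le C\Bigl(\frac1{\sqrt m}+\frac1{\sqrt N}\Bigr).$$
Furthermore,
$$\sup_{\theta\in\Theta}\left|P_\theta\Bigl(|\hat\tau^*-\tau(\theta)|\le z_{1-\gamma/2}\sqrt{\hat V/n}\Bigr)-(1-\gamma)\right|\longrightarrow0.$$

Coverage therefore holds along parameter sequences that approach a change of optimal support or the boundary of $\Theta$.

## 6 Discussion and limitations

The table shows what replaces each step of the original proof.

| Step | In [Source] | In this note |
|---|---|---|
| Arbitrary release spaces | Radon–Nikodym densities and a measurable refinement kernel | Rounding a real random variable |
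| Adaptive releases | Prefix densities and a score recursion | Orthogonal increments of the estimator |
| Biased estimators | Smooth prior and van Trees inequality | Mean value theorem |
| Dependence on the parameter | Compactness and continuity of the envelope | The comparison (7) |
| Pilot error | Good and bad pilot events, with a subsequence argument | One first-moment bound |

The penalty for a finite radius in (5) has order $1/H$, whereas the van Trees inequality gives order $1/H^2$. The difference disappears in the supremum over $H$.

The uniformity in Corollary 2 concerns the arm means only, since the constants depend on $p$ and $\varepsilon$. The results on output cardinality, the balanced design, and the Laplace comparator [Source, Theorems 4–9] are separate from the minimax theorem and are not reproved.

## 7 Auxiliary results and verification note

Throughout this section, Assumptions 1 and 2 hold and a selector is fixed. Proofs are deferred to Appendix A.

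### 7.1 Comparison across parameters

The first lemma serves both halves of Theorem 1.

**Lemma 1 (Positivity and comparison).** For all $\theta\in\Theta$ and $S\in\mathcal S$,
$$J^*(\theta)>0,\qquad \frac{(g_S^\top v_\theta)^2}{h_S(\theta)}\le(d+2)J^*(\theta).\tag{6}$$
For $\theta,\vartheta\in\Theta$ and $\rho=1+d\|\theta-\vartheta\|$,
$$h_S(\theta)\le\rho\,h_S(\vartheta),\qquad F_\theta\le\rho\,F_\vartheta,\qquad V^*(\theta)\le\rho\,V^*(\vartheta).\tag{7}$$
In particular, $V^*$ is continuous and $C^{-1}\le V^*\le C$ on $\Theta$.

### 7.2 Information inequalities

For fixed $\theta\in\Theta$ and $t\in\mathbb R$, define the record score and the information envelope by
$$s(j)=\frac{v(t)^\top\nabla\pi_{\theta,j}}{\pi_{\theta,j}},\qquad G_\theta(t)=\max_{\alpha\in\mathcal A}F_\theta(\alpha,t).$$
If $X\sim\pi_\theta$, then $Es(X)=0$. Call a random element $D$ *private for $X$* if
$$P(D\in A\mid X=j)\le e^\varepsilon P(D\in A\mid X=k)$$
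for all measurable $A$ and all $j,k$. Every measurable function of such a $D$ is again private for $X$.

**Lemma 2 (One private statistic).** If $X\sim\pi_\theta$ and $D$ is real, square integrable, and private for $X$, then
$$\bigl(E[Ds(X)]\bigr)^2\le G_\theta(t)\,ED^2 .$$

**Lemma 3 (Sequential Cramér–Rao inequality).** Let $T$ be a real measurable function of the transcript of an $n$-stage private protocol, with $E_\theta T^2<\infty$. Then $\psi(\vartheta)=E_\vartheta T$ is a polynomial on $\Theta$, and
$$\bigl(v(t)^\top\nabla\psi(\theta)\bigr)^2\le n\,G_\theta(t)\operatorname{Var}_\theta T .$$

### 7.3 The affine correction

**Lemma 4 (A channel tuned at the wrong parameter).** Let $\theta,\vartheta\in\Theta$, and let $Z$ be the output of $Q_{\alpha_\vartheta}$ applied to $X\sim\pi_\theta$. Then
$$|\phi_\vartheta|\le C,\qquad E\phi_\vartheta(Z)=c^\top(\theta-\vartheta),\qquad |\operatorname{Var}\phi_\vartheta(Z)-V^*(\theta)|\le C\|\theta-\vartheta\| .$$

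### 7.4 Verification note

Beyond elementary calculus and probability, the proof of Theorem 1 uses only Lévy's continuity theorem and Slutsky's lemma. The minimax theorem serves only to show that selectors exist. The proofs in this note have not been machine-checked.

## Appendix A. Proofs of the main results

### Proof of Theorem 1

**1. Lower bound.** Take $n$ and $H$ as in (5), and write
$$r=R_{n,H}(\mathcal P),\qquad v=v_{\theta_0},\qquad \delta=\frac{H}{\sqrt n\,\|v\|},\qquad \rho_n=1+\frac{dH}{\sqrt n}.$$
We may assume $r<\infty$. For $|a|\le\delta$, let $\beta(a)$ be the bias of $\hat\tau_n$ at $\theta_0+av$. At each such parameter, both the squared bias and the variance are at most $r/n$. By (7) and (3),
$$G_{\theta_0+av}(t_{\theta_0})\le\rho_nJ^*(\theta_0).$$
Since $\tau(\theta_0+av)=\tau(\theta_0)+a$, Lemma 3 shows that $\beta$ is a polynomial and that
$$1+\beta'(a)\le\sqrt{\rho_nJ^*(\theta_0)\,r}\qquad(|a|\le\delta).$$
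By the mean value theorem, some $a\in(-\delta,\delta)$ satisfies
$$|\beta'(a)|=\frac{|\beta(\delta)-\beta(-\delta)|}{2\delta}\le\frac{\sqrt{r/n}}{\delta}=\frac{\|v\|\sqrt r}{H}.$$
Hence $1\le\sqrt r\,\{\sqrt{\rho_nJ^*(\theta_0)}+\|v\|/H\}$, which is (5). Letting $n\to\infty$ and then $H\to\infty$ proves (a).

**2. Privacy and pilot error.** Every pilot history gives $\tilde\theta\in\Theta$, so every stage of Algorithm 1 satisfies (1) at every history. All release spaces are finite, so measurability is automatic.

Let the true parameter be any $\theta\in\Theta$. The frequency $\hat u_k$ has mean $(1+d\pi_{\theta,k})/(d+4)$ and variance at most $1/m$. Thus $(\hat\pi_1/q,\hat\pi_3/p)^\top$ is unbiased for $\theta$, with mean squared error at most $C/m$. The projection is 1-Lipschitz and moves $\theta$ by at most $\sqrt2/(m+2)$. Therefore $E_\theta\|\tilde\theta-\theta\|\le C/\sqrt m$.

**3. Moments.** Put
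$$\xi_i=\phi_{\tilde\theta}(Z_i)-c^\top(\theta-\tilde\theta),\qquad \Xi_n=\frac1{\sqrt N}\sum_{i>m}\xi_i ,$$
so that $\sqrt n\{\hat\tau^*-\tau(\theta)\}=\sqrt{n/N}\,\Xi_n$. Given the pilot, the $\xi_i$ are independent and identically distributed. By Lemma 4 and step 2, they are conditionally centered and bounded by $C$, and their conditional variance $\sigma^2$ satisfies
$$E_\theta|\sigma^2-V^*(\theta)|\le C/\sqrt m.\tag{8}$$
The conditional second moment of $\Xi_n$ is $\sigma^2$. Its conditional fourth moment is at most $\{N+3N(N-1)\}C^4/N^2$. Hence
$$|E_\theta\Xi_n^2-V^*(\theta)|\le C/\sqrt m,\qquad E_\theta\Xi_n^4\le C.\tag{9}$$

**4. Normal approximation.** For real $u$, Taylor's theorem gives
$$\Bigl|E_\theta\bigl[e^{\mathrm iu\xi_n/\sqrt N}\mid Z^m\bigr]-e^{-u^2V^*(\theta)/(2N)}\Bigr|\le\frac{u^2|\sigma^2-V^*(\theta)|}{2N}+\frac{C|u|^3}{N^{3/2}}+\frac{Cu^4}{N^2}.$$
Use $|x^N-y^N|\le N|x-y|$ for $|x|,|y|\le1$, average over the pilot, and apply (8). This yields
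$$\bigl|E_\theta e^{\mathrm iu\Xi_n}-e^{-u^2V^*(\theta)/2}\bigr|\le C(1+u^4)\Bigl(\frac1{\sqrt m}+\frac1{\sqrt N}\Bigr).\tag{10}$$

**5. Conclusion.** The bounds (9) and (10) hold for every $\theta\in\Theta$, so they apply at $\theta_{n,h}$. We have $m\to\infty$ and $n/N\to1$. By Lemma 1, $V^*(\theta_{n,h})\to V^*(\theta_0)$ uniformly over $\mathcal H_{n,H}$.

The first bound in (9) now gives $R_{n,H}(\mathcal P^*)\to V^*(\theta_0)$. The second gives (4), because $x^2\mathbf 1\{|x|>M\}\le x^4/M^2$. Finally, (10) and Lévy's continuity theorem give $U_{n,h}\Rightarrow\mathcal N(0,V^*(\theta_0))$ for every fixed $h$. This proves (b), and (c) follows from (a) and (b). ∎

### Proof of Lemma 1

By (2), placing weight $1/(d+2)$ on each of $S$ and $S^c$ is feasible. Inserting these weights in the left inequality of (3) gives the second assertion of (6). The numbers $g_{\{1\}}^\top v_\theta=dq\,t_\theta$ and $g_{\{3\}}^\top v_\theta=dp\,(t_\theta+1)$ cannot both vanish, so $J^*(\theta)>0$.

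Since $\|g_S\|\le d$ and $h_S\ge1$,
$$h_S(\theta)\le h_S(\vartheta)+d\|\theta-\vartheta\|\le\rho\,h_S(\vartheta).$$
The same holds with $\theta$ and $\vartheta$ exchanged. The parameter enters $F$ only through the denominators $h_S$, so $\rho^{-1}F_\vartheta\le F_\theta\le\rho F_\vartheta$. Taking the max–min and inverting completes (7). Continuity follows at once. The global bounds follow by comparison with $\vartheta=(1/2,1/2)^\top$. ∎

### Proof of Lemma 2

The variables $\operatorname{sign}(D)\min\{\ell,\lfloor\ell|D|\rfloor/\ell\}$, for $\ell=1,2,\dots$, take finitely many values, are private for $X$, and converge to $D$ in $L^2$. It therefore suffices to treat a variable $D$ with finitely many values.

For each value $z$, let $k_z\in\mathbb R^4$ have coordinates $P(D=z\mid X=j)$. By privacy, $k_z$ is a nonnegative multiple of a point of the cube $[1,e^\varepsilon]^4$. The vertices of this cube are the fourteen vectors $b_S$ and two constant vectors, and (2) expresses the constant ones through the $b_S$. Hence
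$$k_z=\sum_S\lambda_{zS}\,b_S\qquad\text{with }\lambda_{zS}\ge0 .$$
Because $\sum_zk_z=\mathbf 1$, the weights $\alpha_S=\sum_z\lambda_{zS}$ belong to $\mathcal A$. Moreover,
$$E[Ds(X)]=\sum_{z,S}\lambda_{zS}\,z\,g_S^\top v(t),\qquad ED^2=\sum_{z,S}\lambda_{zS}\,z^2h_S(\theta).$$
Cauchy–Schwarz gives $(E[Ds(X)])^2\le F_\theta(\alpha,t)\,ED^2\le G_\theta(t)\,ED^2$. ∎

### Proof of Lemma 3

The conditional law of the transcript given all the records does not depend on the parameter, and each record string has positive probability under $\theta$. Thus
$$\psi(\vartheta)=\sum_{x\in\{0,1,2,3\}^n}E[T\mid (X_1,\dots,X_n)=x]\prod_{i=1}^n\pi_{\vartheta,x_i}$$
is a polynomial with finite coefficients. With all expectations now under $\theta$, the product rule gives
$$v(t)^\top\nabla\psi(\theta)=\sum_{i=1}^nE[Ts(X_i)].$$

Let $T_i=E[T\mid Z^i]$ and $D_i=T_i-T_{i-1}$. These increments are orthogonal, so $\sum_iED_i^2=\operatorname{Var}T$.

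The releases after stage $i$ are generated from $Z^i$ and fresh records, so $E[T\mid Z^i,X_i]=T_i$. Also, $s(X_i)$ is centered and independent of $Z^{i-1}$. Therefore
$$E[Ts(X_i)]=E[T_is(X_i)]=E[D_is(X_i)].$$

The independence of $X_i$ and $Z^{i-1}$ also gives, for measurable $B$,
$$P(Z^i\in B\mid X_i=j)=E\,Q_i\bigl(\{z:(Z^{i-1},z)\in B\}\mid j,Z^{i-1}\bigr).$$
By (1), $Z^i$ is private for $X_i$, and hence so is its function $D_i$. Lemma 2 and Cauchy–Schwarz now yield
$$|v(t)^\top\nabla\psi(\theta)|\le\sum_{i=1}^n\sqrt{G_\theta(t)\,ED_i^2}\le\sqrt{n\,G_\theta(t)\operatorname{Var}T}.\qquad∎$$

### Proof of Lemma 4

Write $\alpha=\alpha_\vartheta$, $v=v_\vartheta$, and $J=J^*(\vartheta)$. By (6) and $h_S\ge1$, we have $\phi_\vartheta^2\le(d+2)V^*(\vartheta)\le C$.

The mean is computed as in [Source, proof of Theorem 3]. Since $t_\vartheta$ minimizes $F_\vartheta(\alpha,\cdot)$, differentiation gives $(1,1)I_\vartheta(\alpha)v=0$. Thus $I_\vartheta(\alpha)v$ is a multiple of $c$, and pairing with $v$ identifies the multiple:
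$$I_\vartheta(\alpha)v=Jc.\tag{11}$$
Differentiating $\sum_S\alpha_Sh_S\equiv1$ with $\alpha$ held fixed gives $\sum_S\alpha_Sg_S=0$. Since $h_S(\theta)=h_S(\vartheta)+g_S^\top(\theta-\vartheta)$,
$$E\phi_\vartheta(Z)=\frac1J\Bigl\{\sum_S\alpha_Sg_S^\top v+(\theta-\vartheta)^\top I_\vartheta(\alpha)v\Bigr\}=c^\top(\theta-\vartheta).$$

Finally, $\sum_S\alpha_Sh_S(\vartheta)\phi_\vartheta(S)^2=V^*(\vartheta)$. Applying (7) first to $h_S$ and then to $V^*$ gives
$$\rho^{-2}V^*(\theta)\le E\phi_\vartheta(Z)^2\le\rho^2V^*(\theta).$$
Since $V^*$ and $\Theta$ are bounded,
$$|\operatorname{Var}\phi_\vartheta(Z)-V^*(\theta)|\le(\rho^2-1)V^*(\theta)+2\|\theta-\vartheta\|^2\le C\|\theta-\vartheta\|.\qquad∎$$

### Proof of Corollary 1

Let $Z$ be the output of $Q$, and write $I=I_\theta(Q)$, $t=t_\theta$, and $v=v_\theta$. By Bayes' rule, $D=v^\top\nabla f_\theta(Z)/f_\theta(Z)$ equals $E[s(X)\mid Z]$ almost surely. It is therefore bounded and private for $X$, and
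$$E[Ds(X)]=ED^2=v^\top Iv .$$
Lemma 2 and (3) give $v^\top Iv\le J^*(\theta)$. If $Iw=c$, then
$$1=(v^\top Iw)^2\le(v^\top Iv)(w^\top Iw)\le J^*(\theta)\,c^\top I^+c .$$
If there is no such $w$, the contrast variance is infinite.

The channel $Q_{\alpha_\theta}$ has information matrix $I_\theta(\alpha_\theta)$. By (11), its contrast variance is $c^\top v/J^*(\theta)=V^*(\theta)$. Lastly, (3) gives $G_\theta(t')\ge J^*(\theta)=G_\theta(t_\theta)$ for every $t'$, and a linear function on $\mathcal A$ attains its maximum at a vertex. ∎

### Proof of Corollary 2

Conditional unbiasedness was shown in step 3 of the proof of Theorem 1. The risk bound follows from (9), because $n/N=1+m/N$.

Empirical variance is translation invariant, so
$$\hat V=\frac1N\sum_{i>m}\xi_i^2-\frac{\Xi_n^2}{N}.$$
Given the pilot, the first term has mean $\sigma^2$ and variance at most $C/N$. The second has mean at most $C/N$. Together with (8), this proves the bound for $\hat V$.

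Now take any sequence $\theta_n\in\Theta$. Since $V^*\ge C^{-1}$, applying (10) at $u/\sqrt{V^*(\theta_n)}$ gives
$$\frac{\sqrt n\{\hat\tau^*-\tau(\theta_n)\}}{\sqrt{V^*(\theta_n)}}\Rightarrow\mathcal N(0,1)\quad\text{under }\theta_n .$$
The bound for $\hat V$ gives $\hat V/V^*(\theta_n)\to1$ in probability. By Slutsky's lemma, the coverage at $\theta_n$ tends to $1-\gamma$. The sequence was arbitrary, so the convergence is uniform over $\Theta$. ∎

## References

[Source] Manuscript on the exact regular local asymptotic minimax bound for the average treatment effect in a locally private randomized binary trial. The title and authors do not appear in the copy available to me.

H. Asi, V. Feldman, and K. Talwar. Optimal algorithms for mean estimation under local differential privacy. *Proceedings of the 39th International Conference on Machine Learning*, 1046–1056, 2022.

L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. arXiv:2005.10783, 2020.

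H. Chernoff. Large-sample theory: parametric case. *Annals of Mathematical Statistics*, 27:1–22, 1956.

J. L. Hodges, Jr. and E. L. Lehmann. Some applications of the Cramér–Rao inequality. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 13–22, 1951.

P. Kairouz, S. Oh, and P. Viswanath. Extremal mechanisms for local differential privacy. *Journal of Machine Learning Research*, 17(17):1–51, 2016.

S.-H. Nam, H.-Y. Park, and S.-H. Lee. Optimal privacy-utility trade-offs in LDP: functional and geometric perspectives. arXiv:2605.02319, 2026.

H.-Y. Park, S.-M. Yoon, and S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025, 2027.

Y. Polyanskiy and Y. Wu. *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.

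L. Steinberger. Efficiency in local differential privacy. *Annals of Statistics*, 52, 2024. arXiv:2301.10600.

M. Ye and A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 64:5662–5676, 2018.
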